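# GENERIC EQUIVALENCE OF UNIQUENESS AND STABILITY IN SEMIALGEBRAIC CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mangasarian's characterization of a unique linear programming solution by its stability under cost perturbations is extended to linear optimization over any closed convex semialgebraic set. The cost and the equality constraint matrix are fixed and arbitrary, and the right hand side is determined by the candidate solution. The characterization holds outside a nowhere dense subset of each skeleton of the set, and this subset is empty for polyhedra. Without semialgebraicity the same is true on any open part of a skeleton that is a $C^2$ manifold.

This note examines how far beyond polyhedra a unique solution must be a stable one. Mangasarian [11] proved that a solution of a linear program is unique exactly when it stays optimal under every sufficiently small change of the cost. Mangasarian and Meyer [12] passed to nonlinear perturbations and nonunique solutions. For general convex programs, stability of this kind is obtained from an added hypothesis, such as weak sharpness (Burke and Ferris [3]) or the existence of a multiplier for a selection problem (Friedlander and Tseng [8]). Uniqueness alone is not enough, as linear optimization over a disc shows. Fadili, Nghia and Phan [7] characterize uniqueness itself by a cone of feasible directions, which need not be closed. For nuclear norm minimization, Hoheisel and Paquette [10] show that the usual sufficient conditions for uniqueness are not necessary.

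The genericity theorems of Bolte, Daniilidis and Lewis [2] and of Drusvyatskiy, Ioffe and Lewis [5] perturb the cost, so they say nothing about a prescribed one. The work closest to ours is that of Gortler and Thurston [9] (see also [13, Proposition 2.6]). They consider a line-free closed convex semialgebraic set and a point that is locally generic among those lying in faces of dimension at most $j$. If no other point of the set has the same image under a given linear map, they show that the smallest face of the image set containing that image is exposed. From this they derive generic strict complementarity in semidefinite programming. We borrow their notion of genericity. Exposedness does not imply stability, however, even for semialgebraic sets (Remark 3).

Our main result, Theorem 1, shows that uniqueness generically implies stability for every closed convex semialgebraic set, with no constraint qualification. It also replaces semialgebraicity by a $C^2$ hypothesis, and gives a weaker statement for all closed convex sets. Mangasarian's theorem is recovered in Corollary 1. Theorem 2 lists the resulting characterizations of uniqueness. Corollaries 2 and 3 apply them to nuclear norm minimization and to linear programs over measures with $C^2$ data. In both, the familiar dual certificates turn out to be necessary for the recovery of a generic point. Remarks 3 and 4 show in what sense Theorem 1 is best possible.

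Let $K$ be a nonempty closed convex subset of $R^n$, let $A$ be an $m\times n$ matrix and let $p\in R^n$. We study the problem

$$\text{Minimize } p^Tx\quad\text{subject to}\quad Ax=b,\ x\in K. \tag{1}$$

The data $K,A,p$ stay fixed, and each $\bar x\in K$ is tested against its own right hand side $b=A\bar x$. Call $\bar x$ *unique* if it is the only solution of (1) for this $b$. Say that $\bar x$ *survives* $q\in R^n$ if for some $\varepsilon>0$ it solves

$$\text{Minimize } (p+\varepsilon q)^Tx\quad\text{subject to}\quad Ax=A\bar x,\ x\in K. \tag{2}$$

Let $T(\bar x)$ be the closure of the cone generated by $K-\bar x$. Call $\bar x$ *sharp* if $w=0$ is the only solution of

$$Aw=0,\quad p^Tw\le 0,\quad w\in T(\bar x). \tag{3}$$

A sharp point survives every $q$, and a point that survives every $q$ is unique. These elementary facts are checked in the proof of Theorem 2. A point that is unique but not sharp will be called *exceptional*.

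For $x\in K$ let $V(x)=\{v\mid x\pm\varepsilon v\in K\text{ for some }\varepsilon>0\}$. This is the subspace parallel to the smallest face of $K$ containing $x$. The *$j$-skeleton* of $K$ is

$$K_j=\{x\in K\mid \dim V(x)\le j\},$$

with the topology inherited from $R^n$. For the nonnegative orthant it consists of the vectors with at most $j$ nonzero components. For the positive semidefinite cone and $j=k(k+1)/2$ it consists of the matrices of rank at most $k$. Submanifolds are embedded and have no boundary, and $|\cdot|$ is the Euclidean norm.

**Theorem 1** Let $K$ be closed and convex, let $A$ and $p$ be arbitrary, and let $j\ge0$.

(a) For each $q$, the unique points of $K_j$ that do not survive $q$ form a set with empty interior in $K_j$.

(b) If $M$ is an open subset of $K_j$ that is a $C^2$ submanifold of $R^n$, then the exceptional points of $M$ are nowhere dense in $M$.

(c) If $K$ is semialgebraic, or more generally definable in an o-minimal expansion of the real field, then the exceptional points of $K_j$ form a semialgebraic (respectively definable) set that is nowhere dense in $K_j$.

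In cases (b) and (c), therefore, a point outside a nowhere dense set is unique if and only if it survives every $q$.

**Proof** *Step 1. Slicing.* Let $x_0\in K_j$ be unique, and put $V=V(x_0)$ and $i=\dim V\le j$. If $v\in V$ and $Av=0$, then for small $\varepsilon$ both points $x_0\pm\varepsilon v$ are feasible, and one of them costs no more than $x_0$. Hence $v=0$. We can therefore choose $i$ rows of $A$, forming a matrix $H$, that map $V$ bijectively onto $R^i$. (If $i=0$, conditions involving $H$ are void.) Put $h_0=Hx_0$ and

$$K(h)=\{x\in K\mid Hx=h\},\qquad X(h)=\{x\in K(h)\mid |x-x_0|\le1\}.$$

Then

$$x\text{ extreme in }X(h),\ \ |x-x_0|<1\quad\Longrightarrow\quad x\in K_j. \tag{4}$$

Indeed, for such an $x$ the matrix $H$ is injective on $V(x)$, so $\dim V(x)\le i$. Also, by convexity, a minimizer $x$ of a linear function over $X(h)$ with $|x-x_0|<1$ minimizes that function over $K(h)$.

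*Step 2. A nearby point of quadratic growth.* Write $Px=(Ax,p^Tx)$ and let $0<\delta<1$. We shall find $x_1\in X(h_0)$, $u_1\in R^m$ and $\alpha>0$ such that $r_1=p-A^Tu_1$ satisfies

$$r_1^T(x-x_1)\ge\alpha|P(x-x_1)|^2\qquad\text{for all }x\in X(h_0), \tag{5}$$

and such that every minimizer $x$ of $r_1^Tx$ over $X(h_0)$ has $|x-x_0|<\delta$. We use the farthest point argument behind the theorem of Straszewicz [14, Theorem 18.6], a theorem that Asplund [1] extended to skeletons.

Let $e$ be the last unit vector of $R^{m+1}$, let $y_0=Px_0$, and consider the compact convex set

$$Q=\{Px+se\mid x\in X(h_0),\ 0\le s\le1\}.$$

Since $x_0$ is unique, $Px+se=y_0$ forces $x=x_0$ and $s=0$. By compactness there is then a $\sigma\in(0,1)$ such that, for $x\in X(h_0)$ and $0\le s\le1$,

$$|Px+se-y_0|<\sigma\quad\Longrightarrow\quad |x-x_0|<\delta\ \text{ and }\ s<1. \tag{6}$$

Moreover $y_0$ is an extreme point of $Q$. For if it is the midpoint of $Px'+s'e$ and $Px''+s''e$, then $s'=s''=0$ and $x_0$ is the midpoint of $x'$ and $x''$. Thus $x'-x_0$ lies in $V\cap\ker H=\{0\}$.

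It follows that $y_0$ is outside the convex hull of the nonempty compact set $Q'=\{y\in Q\mid |y-y_0|\ge\sigma\}$. By separation and scaling there is a vector $\nu$ with $\nu^T(y-y_0)>(\operatorname{diam}Q)^2$ on $Q'$. Let $y_1$ minimize

$$\nu^T(y-y_0)-|y-y_0|^2$$

over $Q$. This function vanishes at $y_0$ and is positive on $Q'$, so $|y_1-y_0|<\sigma$. With $g=\nu-2(y_1-y_0)$, the minimality of $y_1$ reads

$$g^T(y-y_1)\ge|y-y_1|^2\qquad\text{for all }y\in Q.$$

Write $y_1=Px_1+se$, where $s<1$ by (6). Taking $y=Px_1+e$ gives $\gamma:=g^Te>0$. Taking $y=Px_1$ then gives $-s\gamma\ge s^2$, so $s=0$. Writing $g=\gamma(-u_1,1)$ and $\alpha=1/\gamma$, we obtain (5). Every minimizer $x$ of $r_1^Tx$ over $X(h_0)$ has $Px=y_1$ by (5), and hence $|x-x_0|<\delta$ by (6).

*Step 3. Proof of (a).* By compactness, for small $\varepsilon>0$ all minimizers of $(r_1+\varepsilon q)^Tx$ over $X(h_0)$ still satisfy $|x-x_0|<\delta$. Let $x_2$ be a minimizer that is extreme in $X(h_0)$. By Step 1 it lies in $K_j$ and minimizes the same function over $K(h_0)$.

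The set $K(h_0)$ contains $\{x\in K\mid Ax=Ax_2\}$, on which $r_1^Tx$ and $p^Tx$ differ by a constant. Hence $x_2$ survives $q$. As $\delta$ was arbitrary, every unique point of $K_j$ is a limit of points of $K_j$ that survive $q$. This proves (a).

*Step 4. Coordinates for (b).* Suppose that the exceptional points are dense in a nonempty open subset of $M$. After shrinking $M$ we may assume that they are dense in $M$, that $M$ is connected, and that the restriction of $P$ to $M$ has constant rank. We shall reach a contradiction by finding a nonempty open subset of $M$ consisting of sharp points.

If the rank were less than $\dim M$, the constant rank theorem would put each point of $M$ on a nontrivial curve in $K$ along which $P$ is constant. No point of $M$ would then be unique. So $P$ is an immersion on $M$.

Take an exceptional $x_0\in M$ and apply Step 1. For small $v\in V$ we have $V(x_0+v)=V$, and so $x_0+v\in M$. Thus $V$ is tangent to $M$, and $H$ restricted to $M$ is a submersion at $x_0$. We can therefore choose $\delta\in(0,1)$ and $\beta>0$ such that $M_\delta=\{x\in K_j\mid |x-x_0|<\delta\}$ lies in $M$, the map $H$ is a submersion on $M_\delta$, and

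$$|P(x-x')|\ge\beta|x-x'|\qquad\text{for all }x,x'\in M_\delta. \tag{7}$$

Apply Step 2 with this $\delta$. The minimizers of $r_1^Tx$ over $X(h_0)$ form a compact face on which $P$ is constant. Its extreme points lie in $M_\delta$ by (4), so by (7) it has only one. Hence $x_1$ is the only minimizer, and $x_1\in M_\delta$.

Since $H$ is a submersion, a neighborhood of $x_1$ in $M_\delta$ has a $C^2$ parametrization $\varphi(h,t)$, defined near $(h_0,0)$ in $R^i\times R^l$, with

$$\varphi(h_0,0)=x_1,\qquad H\varphi(h,t)=h.$$

In particular $\varphi(h,t)\in X(h)$. Let $J(h,t)=\partial\varphi/\partial t$, an $n\times l$ matrix of rank $l$. (If $l=0$, the variable $t$ is absent.) By (5) and (7),

$$r_1^T(\varphi(h_0,t)-x_1)\ge\alpha\beta^2|\varphi(h_0,t)-x_1|^2 .$$

Therefore $J(h_0,0)^Tr_1=0$, and $t\mapsto r_1^T\varphi(h_0,t)$ has a positive definite Hessian at $t=0$.

The matrix $AJ(h_0,0)$ has rank $l$. Indeed, if $AJ\tau=0$ at $(h_0,0)$, then $p^TJ\tau=r_1^TJ\tau=0$. So $PJ\tau=0$, and $\tau=0$ because $P$ is an immersion on $M$.

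*Step 5. Stationary points are global minimizers.* We claim that there is an $\eta>0$ with the following property. If $|h-h_0|$, $|t|$ and $|r-r_1|$ are less than $\eta$, and $J(h,t)^Tr=0$, then

$$r^Tw\ge0\qquad\text{for all }w\in T(\varphi(h,t))\text{ with }Hw=0. \tag{8}$$

By continuity of the second derivatives there is a $\rho>0$ such that $t\mapsto r^T\varphi(h,t)$ is defined and convex on $|t|<\rho$ whenever $|h-h_0|<\rho$ and $|r-r_1|<\rho$. The points $\varphi(h,t)$ with $|h-h_0|<\rho$ and $|t|<\rho$ form a neighborhood $W$ of $x_1$ in $K_j$.

As $(h,r)\to(h_0,r_1)$, all minimizers of $r^Tx$ over $X(h)$ tend to $x_1$. For they satisfy $r^Tx\le r^T\varphi(h,0)$, so each limit point $x^*$ lies in $X(h_0)$ and satisfies $r_1^Tx^*\le r_1^Tx_1$. Hence, if $\eta\le\rho$ is small enough, an extreme minimizer lies in $K_j$ by (4), and then in $W$. It thus equals $\varphi(h,t')$ for some $|t'|<\rho$.

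Now $t$ is a stationary point of the convex function $r^T\varphi(h,\cdot)$, so $r^T\varphi(h,t)\le r^T\varphi(h,t')$. Consequently $\varphi(h,t)$ minimizes $r^Tx$ over $X(h)$, and therefore over $K(h)$.

The function $h'\mapsto\inf\{r^Tx\mid x\in K(h')\}$ is convex and finite at $h$. It is less than $+\infty$ near $h$, because $\varphi(h',t)\in K(h')$. So it has a subgradient $\xi$ at $h$ [14, Theorems 7.2 and 23.4]. This means that

$$(r-H^T\xi)^T(x-\varphi(h,t))\ge0\qquad\text{for all }x\in K,$$

which gives (8).

*Step 6. Proof of (b).* Near $(h_0,0)$ the matrix $AJ(h,t)$ has full column rank. Hence the system $J(h,t)^T(p-A^Tu)=0$ has a solution $u(h,t)$ that is continuous in $(h,t)$ and equals $u_1$ at $(h_0,0)$. Fix any $(h,t)$ so close to $(h_0,0)$ that $AJ(h,t)$ has full column rank and Step 5 applies with $r=p-A^Tu(h,t)$.

Let $w$ solve (3) at $\bar x=\varphi(h,t)$. Then $Hw=0$ and $r^Tw=p^Tw\le0$. If $\zeta$ is small and $J(h,t)^T\zeta=0$, then (8) holds for both $r+\zeta$ and $r-\zeta$. Thus $\pm\zeta^Tw\ge-r^Tw\ge0$, and $\zeta^Tw=0$. It follows that $w=J(h,t)\tau$ for some $\tau$, and $Aw=0$ gives $w=0$.

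All points of $M$ near $x_1$ are therefore sharp. This is the required contradiction.

*Step 7. Proof of (c).* We have $\dim V(x)>j$ exactly when there are $j+1$ linearly independent vectors $v$ with $x\pm v\in K$. So $K_j$ is definable, and so is its set of exceptional points. We use two standard facts [15]. A definable set is a finite disjoint union of definable connected $C^2$ submanifolds, called cells. For a nonempty definable set $Y$, the set $\operatorname{cl}Y\setminus Y$ has smaller dimension than $Y$.

Partition $K_j$ into cells, and let $O$ be an open set meeting $K_j$. Among the cells meeting $O$ choose one, $Y$, of largest dimension. By the second fact, some point of $Y\cap O$ lies in the closure of no other cell. Near that point $K_j$ coincides with $Y$. By (b), $O$ contains a nonempty open subset of $K_j$ without exceptional points. □

For polyhedra the exceptional set disappears, so Theorem 1 contains Theorem 1 of [11].

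**Corollary 1** (Mangasarian) If $K=\{x\mid Cx\ge d\}$, then a point of $K$ is unique if and only if it survives every $q$.

**Proof** Let $\bar x$ lie in the relative interior $M$ of a face of dimension $j$. Then $M$ is a submanifold and is open in $K_j$. Whether $x$ is unique or sharp depends only on the cone generated by $K-x$, which is the same for all $x\in M$. If $\bar x$ were exceptional, all of $M$ would be, contrary to Theorem 1(b). □

We turn to other characterizations of uniqueness, modeled on Theorem 2 of [11]. Let

$$N(\bar x)=\{v\mid v^T(x-\bar x)\ge0\text{ for all }x\in K\},$$

so that $N(\bar x)$ and $T(\bar x)$ are dual cones. We write $\operatorname{ri}$ for the relative interior and $[s]_+$ for $\max\{s,0\}$.

**Theorem 2** Assume the hypothesis of Theorem 1(b) or 1(c). For every $\bar x$ in $M$, respectively $K_j$, outside the nowhere dense exceptional set, the following statements are equivalent, where $b=A\bar x$:

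(i) $\bar x$ is unique.

(ii) $\bar x$ survives every $q\in R^n$.

(iii) $\bar x$ is sharp.

(iv) There is a $\kappa>0$ such that for all $x\in R^n$

$$|x-\bar x|\le\kappa\big([p^T(x-\bar x)]_++|Ax-b|+\operatorname{dist}(x,K)\big).$$

(v) For all $(A',p')$ near $(A,p)$, the point $\bar x$ is the only minimizer of $p'^Tx$ subject to $A'x=A'\bar x$, $x\in K$.

(vi) $A$ is injective on $N(\bar x)^\perp$, and $p-A^Tu\in\operatorname{ri}N(\bar x)$ for some $u$.

**Proof** (i) ⇒ (iii): This is Theorem 1. The remaining implications are standard and hold at every $\bar x\in K$. Write $T=T(\bar x)$ and $N=N(\bar x)$.

(iii) ⇒ (iv): The function $[p^Tw]_++|Aw|+\operatorname{dist}(w,T)$ is continuous, positively homogeneous and positive on the unit sphere. It is therefore at least $|w|/\kappa$ for some $\kappa>0$. Take $w=x-\bar x$ and use $K-\bar x\subset T$.

(iv) ⇒ (v): Let $|p'-p|$ and the operator norm of $A'-A$ be at most $1/(4\kappa)$. If $x\in K$, $A'x=A'\bar x$ and $p'^Tx\le p'^T\bar x$, then (iv) gives $|x-\bar x|\le\frac12|x-\bar x|$.

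(v) ⇒ (ii): Take $A'=A$ and $p'=p+\varepsilon q$.

(ii) ⇒ (i): The choice $q=0$ shows that $\bar x$ solves (1). If $\hat x$ were a second solution, $\bar x$ would not survive $q=\bar x-\hat x$.

(iii) ⇒ (vi): If $w\in N^\perp$ and $Aw=0$, then one of $\pm w$ solves (3), so $w=0$. Suppose that the affine set $\{p-A^Tu\mid u\in R^m\}$ misses $\operatorname{ri}N$. By proper separation [14, Theorem 11.3] there is a $w\ne0$ with

$$w^Tv\ge w^T(p-A^Tu)\qquad\text{for all }v\in N,\ u\in R^m, \tag{9}$$

and with strict inequality for some $v$ and $u$. From (9) we get $Aw=0$, $w\in T$ and $p^Tw\le0$, contrary to (iii).

(vi) ⇒ (iii): Let $w$ solve (3). The function $v\mapsto w^Tv$ is nonnegative on $N$ and nonpositive at the relative interior point $p-A^Tu$. So it vanishes on $N$. Thus $w\in N^\perp$, and $Aw=0$ gives $w=0$. □

**Remark 1** The form (1) is not restrictive. A constraint $Cx-d\in K$ is handled by a slack variable, and genericity then refers to the slack. A closed convex objective is handled by taking its epigraph for $K$. When $K$ is the positive semidefinite cone, the second half of (vi) is strict complementarity, and that case is due to Gortler and Thurston [9].

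**Remark 2** There is a version for nonunique solutions. Under the hypothesis of Theorem 2, the following holds for $\bar x$ outside a nowhere dense set. If $\bar x$ lies in the relative interior of the solution set of (1), then the solutions of (3) form the subspace $L$ parallel to that set, and $p-A^Tu\in\operatorname{ri}N(\bar x)$ for some $u$.

To see this, for each $I\subset\{1,\dots,n\}$ append to $A$ the unit rows indexed by $I$, and discard the $2^n$ resulting exceptional sets. Choose $I$ so that $w\mapsto w_I$ maps $L$ bijectively onto $R^I$. Then $\bar x$ is unique, and hence sharp, for the enlarged matrix. All vectors of $L$ solve (3). If $w$ solves (3) and $v\in L$ has $v_I=w_I$, then $w-v$ solves the enlarged system, so $w=v$. Finally, a vector $w$ satisfying (9) lies in $L$, and this makes both sides of (9) vanish. Proper separation is thus impossible, and $u$ exists.

Our first application concerns the nuclear norm $\|X\|_*$ of real $n_1\times n_2$ matrices. For $\bar X$ of rank $k$ with reduced singular value decomposition $U_1\Sigma U_2^T$, let $\mathcal T$ be the space of matrices of the form $U_1B^T+B'U_2^T$. Condition (iii) below is the sufficient condition of Candès and Recht [4].

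**Corollary 2** Let $\mathcal A:R^{n_1\times n_2}\to R^m$ be any linear map and let $1\le k\le\min\{n_1,n_2\}$. For all $\bar X$ of rank $k$, outside a semialgebraic subset of lower dimension in the manifold of such matrices, the following are equivalent:

(i) $\bar X$ is the only minimizer of $\|X\|_*$ subject to $\mathcal AX=\mathcal A\bar X$.

(ii) For some $\kappa$ and all $X$, $\ |X-\bar X|\le\kappa\big([\|X\|_*-\|\bar X\|_*]_++|\mathcal A(X-\bar X)|\big)$.

(iii) $\mathcal A$ is injective on $\mathcal T$, and the range of $\mathcal A^*$ contains a matrix $U_1U_2^T+Z$ with $Z\in\mathcal T^\perp$ of spectral norm less than one.

**Proof** Let $K=\{(X,s)\mid\|X\|_*\le s\}$, with cost $s$. We use two known formulas [7, Lemma 3.4]. The subdifferential of the nuclear norm at $\bar X$ consists of the matrices $U_1U_2^T+Z$ with $Z\in\mathcal T^\perp$ of spectral norm at most one. Also $\langle U_1U_2^T,X\rangle=\|X\|_*$ exactly when $X=U_1SU_2^T$ with $S$ symmetric positive semidefinite.

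By the second formula, $\bar x=(\bar X,\|\bar X\|_*)$ lies in the relative interior of a face of dimension $j=k(k+1)/2$. Interior points of $K$ have $\dim V=n_1n_2+1>j$. So $K_j$ is the graph of the nuclear norm over the matrices of rank at most $k$, and the part over rank exactly $k$ is open in it. By Theorem 1(c) the exceptional $\bar X$ form a nowhere dense semialgebraic subset of the rank $k$ manifold. Such a set has lower dimension.

The cone $N(\bar x)$ is generated by the pairs $(-Y,1)$ with $Y$ in the subdifferential. Hence $N(\bar x)^\perp=\{(X,\langle U_1U_2^T,X\rangle)\mid X\in\mathcal T\}$, and (iii) is Theorem 2(vi). Theorem 2(iv) implies (ii), which plainly implies (i). □

The second application is a linear program with infinitely many variables, and its data need not be definable. Let $\Theta$ be a compact $C^2$ submanifold of $R^d$, and let $c:\Theta\to R$ and $a:\Theta\to R^m$ be of class $C^2$. Given distinct points $\theta_1,\dots,\theta_j$ and weights $\lambda_i>0$, let $\bar\mu=\sum\lambda_i\delta_{\theta_i}$. Consider, over finite Borel measures on $\Theta$, the problem

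$$\text{Minimize }\int c\,d\mu\quad\text{subject to}\quad\int a\,d\mu=\int a\,d\bar\mu,\ \ \mu\ge0. \tag{10}$$

**Corollary 3** For every $j$-tuple of distinct points outside a nowhere dense set, and for all positive weights, $\bar\mu$ is the only solution of (10) if and only if both of the following hold:

(i) The vectors $a(\theta_i)$ and the first partial derivatives of $a$ at the $\theta_i$, in local coordinates, are linearly independent.

(ii) For some $u$, the function $\psi=c-u^Ta$ vanishes at each $\theta_i$, has a positive definite Hessian there, and is positive elsewhere.

**Proof** For feasible $\mu$, (ii) gives $\int c\,d\mu-\int c\,d\bar\mu=\int\psi\,d\mu$. So $\bar\mu$ is optimal and every solution is supported on the $\theta_i$. Uniqueness then follows from (i).

For the converse, let $\Phi(\theta)$ list $c(\theta)$, $a(\theta)$ and all monomials in $\theta$ of degree at most $2j$, including the constant. Let $K$ be the convex cone generated by $\Phi(\Theta)$. It has a compact base, so it is closed and consists of the integrals $\int\Phi\,d\mu$ with $\mu\ge0$. Let $p$ and $A$ select the coordinates corresponding to $c$ and $a$.

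The polynomial $\omega(\theta)=\prod_i|\theta-\theta_i|^2$ is a linear function of $\Phi(\theta)$, and it exposes the face of $K$ generated by the $\Phi(\theta_i)$. So every nonnegative combination of at most $j$ points of $\Phi(\Theta)$ lies in $K_j$. Conversely, each $x\in K$ is a positive combination of linearly independent points of $\Phi(\Theta)$, and these lie in $V(x)$. Hence $K_j$ consists exactly of the combinations with at most $j$ terms.

The map $\Psi(\lambda,\theta_1,\dots,\theta_j)=\sum\lambda_i\Phi(\theta_i)$ is a $C^2$ immersion, because polynomials of degree at most $2j$ interpolate arbitrary values and gradients at $j$ distinct points. It is also an open map into $K_j$. Indeed, let points of $K_j$ converge to $\bar x=\int\Phi\,d\bar\mu$, and represent them by measures with at most $j$ atoms. These measures have bounded mass. Any weak limit annihilates $\omega$ and has the moments of $\bar\mu$, so it equals $\bar\mu$. Thus the atoms and weights, suitably numbered, converge to those of $\bar\mu$.

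The image $M$ of $\Psi$ is therefore open in $K_j$ and is a $C^2$ submanifold. By Theorem 1(b), the preimage under $\Psi$ of the exceptional set is nowhere dense. The cone generated by $K-\bar x$ is $K+\operatorname{span}\{\Phi(\theta_i)\}$, which does not depend on the weights. So this preimage is determined by a nowhere dense set of $j$-tuples.

Take a $j$-tuple outside that set and suppose that $\bar\mu$ is the only solution of (10). Then $\bar x$ is unique, and Theorem 2(vi) holds. The tangent space of $M$ at $\bar x$ lies in $N(\bar x)^\perp$, so $A$ is injective on it. This is (i).

The cone $N(\bar x)$ consists of the $v$ for which $v^T\Phi$ is nonnegative and vanishes at the $\theta_i$. It contains the coefficient vector of $\omega$. Since $p-A^Tu$ lies in its relative interior, $\psi(\theta_i)=0$ and $\psi\ge\varepsilon\omega$ for some $\varepsilon>0$. This gives (ii). □

Nondegeneracy conditions like (ii) are a common hypothesis in sparse deconvolution, following Duval and Peyré [6]. Their condition concerns the multiplier of least norm, whereas Corollary 3 asserts only that some multiplier is nondegenerate.

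**Remark 3** One family of examples marks the limits of Theorem 1. For a continuous function $f$ let

$$K=\operatorname{conv}\{(t,t^2,f(t))\mid |t|\le1\},\qquad A=(1,0,0).$$

The skeleton $K_0$ is the curve itself. Let $M$ be its part with $|t|<1$.

Suppose first that $f$ is strictly convex and $p=(0,0,1)$. Every point of $M$ is unique, by Jensen's inequality. If the point with parameter $t$ survives $q=(0,-1,0)$, comparison with midpoints of chords gives

$$f(t+s)+f(t-s)-2f(t)\ge2\varepsilon s^2$$

for small $s$. So survival fails wherever $f''(t)=0$. This has three consequences.

1. *Exposedness is not enough.* For $f(t)=t^4$ the set $K$ is semialgebraic and $p$ exposes the origin, yet the origin does not survive $q$.

2. *The conclusion of (b) cannot be strengthened to a smaller class of sets.* Given a closed nowhere dense $Z\subset[-1,1]$, take $f$ of class $C^\infty$ with $f''\ge0$ vanishing exactly on $Z$. Survival then fails at all points of $M$ with parameter in $Z$, and $Z$ may have positive measure.

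3. *In (b), $C^2$ cannot be weakened to $C^{1,1}$.* Let $f'$ be the integral of the indicator of a set such that both it and its complement have positive measure in every interval. Survival then fails on a dense subset of $M$.

Finally, (a) does not hold for all $q$ simultaneously. Let $f$ be nowhere differentiable and let $p=(0,1,0)$. Again every point of $M$ is unique. If the point with parameter $t$ survived both $(0,0,1)$ and $(0,0,-1)$, there would be an $\varepsilon>0$ and multipliers $\xi_\pm$ with

$$s^2\pm\varepsilon\big(f(t+s)-f(t)\big)\ge\xi_\pm s$$

for all small $s$. Adding these inequalities gives $\xi_-=-\xi_+$. Then $|\varepsilon(f(t+s)-f(t))-\xi_+s|\le s^2$, which makes $f$ differentiable at $t$. So no point of $M$ survives every $q$.

**Remark 4** The exceptional set in (c) cannot be dispensed with for any compact definable convex set other than a polytope. For suppose that, with $A=0$ and for every $p$, each unique point survives every $q$. Then $N(x)$ has nonempty interior at every exposed point $x$. These interiors are disjoint, so the set of exposed points is countable, and hence finite by definability. By the theorem of Straszewicz, $K$ is a polytope.

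Theorem 1 also does not assert that unique points are plentiful. They may all be exceptional, as happens for the disc with $A=0$. Its content is that, in cases (b) and (c), wherever unique points are dense in a skeleton, the sharp points contain an open dense set.

**REFERENCES**

1. E. Asplund: "A k-extreme point is the limit of k-exposed points", Israel J. Math. 1, 1963, 161-162.

2. J. Bolte, A. Daniilidis & A. S. Lewis: "Generic optimality conditions for semialgebraic convex programs", Math. Oper. Res. 36, 2011, 55-70.

3. J. V. Burke & M. C. Ferris: "Weak sharp minima in mathematical programming", SIAM J. Control Optim. 31, 1993, 1340-1359.

4. E. J. Candès & B. Recht: "Exact matrix completion via convex optimization", Found. Comput. Math. 9, 2009, 717-772.

5. D. Drusvyatskiy, A. D. Ioffe & A. S. Lewis: "Generic minimizing behavior in semialgebraic optimization", SIAM J. Optim. 26, 2016, 513-534.

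6. V. Duval & G. Peyré: "Exact support recovery for sparse spikes deconvolution", Found. Comput. Math. 15, 2015, 1315-1355.

7. J. Fadili, T. T. A. Nghia & D. N. Phan: "Solution uniqueness of convex optimization problems via the radial cone", arXiv:2401.10346, 2024.

8. M. P. Friedlander & P. Tseng: "Exact regularization of convex programs", SIAM J. Optim. 18, 2007, 1326-1350.

9. S. J. Gortler & D. P. Thurston: "Characterizing the universal rigidity of generic frameworks", Discrete Comput. Geom. 51, 2014, 1017-1036.

10. T. Hoheisel & E. Paquette: "Flatness of the nuclear norm sphere, simultaneous polarization, and uniqueness in nuclear norm minimization", arXiv:2205.08442, 2022.

11. O. L. Mangasarian: "Uniqueness of solution in linear programming", University of Wisconsin Computer Sciences Technical Report #316, 1978; Linear Algebra Appl. 25, 1979, 151-162.

12. O. L. Mangasarian & R. R. Meyer: "Nonlinear perturbation of linear programs", SIAM J. Control Optim. 17, 1979, 745-752.

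13. R. Oba & S. Tanigawa: "Characterizing the universal rigidity of generic tensegrities", arXiv:2004.14718, 2020.

14. R. T. Rockafellar: "Convex analysis", Princeton University Press, Princeton, New Jersey, 1970.

15. L. van den Dries & C. Miller: "Geometric categories and o-minimal structures", Duke Math. J. 84, 1996, 497-540.
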